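\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\osc}{\operatorname{osc}}

\title{Self-Calibrating Conformal Prediction\\ Conditional on the Reported Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-Calibrating Conformal Prediction guarantees coverage conditional on a perfectly calibrated point prediction. That prediction depends on the unseen outcome, so it cannot be reported to a user. We construct a randomized procedure whose coverage is exactly $1-\alpha$ conditional jointly on the prediction it reports and on a perfectly calibrated prediction. The two predictions are \emph{equal} with probability $1-O(n^{-1/3})$. These guarantees require only exchangeability and a finite mean, and the calibration data are not split. For bounded outcomes, the mean square error of the reported prediction exceeds that of the best monotone transformation of the model by at most $O(n^{-2/3})$. We show that no prediction with this accuracy can improve on the rate $n^{-1/3}$. We also bound the size of the prediction sets and their coverage error conditional on the calibration data.
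\end{abstract}

\section{Introduction}

When a forecast determines an action, such as a dose or a premium, its error bar should be reliable among the cases that receive that forecast. Conformal prediction (CP) attaches prediction sets to any model with a finite-sample coverage guarantee \citep{vovk2005}. This guarantee is an average over all cases, and it cannot in general be made conditional on the features \citep{vovk2012,barber2021}. Conditioning on the forecast is a natural intermediate goal.

The forecast itself should also be \emph{calibrated}: it should equal the mean outcome of the cases that receive it. Binning and isotonic regression achieve this approximately \citep{zadrozny2002,gupta2020}, and Venn-Abers calibration returns a set of forecasts of which one is perfectly calibrated \citep{vovk2014}. \citet{vdl2024} joined the two goals in Self-Calibrating Conformal Prediction (SC-CP). Their main theorem gives coverage conditional on the perfectly calibrated member of the Venn-Abers set. Which member this is depends on the outcome being predicted. The authors list this as a limitation and suggest that it cannot be avoided.

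We determine how far it can be avoided. We give a procedure with exact coverage conditional on both the reported prediction and a perfectly calibrated one, and the two coincide outside an event of probability $O(n^{-1/3})$. A lower bound shows that this order is optimal among predictions as accurate as isotonic regression. The main ingredient is a calibrator that retains this accuracy and whose output is, with high probability, \emph{exactly} unchanged when the test point trades places with a calibration point in its bin.

\section{Problem setup}

\subsection{Notation}
We observe calibration data $\mathcal C_n=\{(X_i,Y_i)\}_{i=1}^n$ and a context $X_{n+1}$, whose outcome $Y_{n+1}\in\mathcal Y\subset\mathbb R$ is unseen. The real-valued model $f$ is fixed, and $\alpha\in(0,1)$ is the miscoverage level. We write $N=n+1$ and $[N]=\{1,\dots,N\}$. A prediction is \emph{observable} if it is a function of $\mathcal C_n$, $X_{n+1}$ and independent randomness. The letter $K$ denotes a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Kb$.

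\subsection{Oracle-conditional validity and an obstruction}
Let $p_y$ be the fitted value at $X_{n+1}$ of the isotonic regression of outcomes on $f$, computed from $\mathcal C_n\cup\{(X_{n+1},y)\}$. \citet[Theorems 4.1 and 4.2]{vdl2024} show that the oracle prediction $p_{Y_{n+1}}$ is perfectly calibrated, and that SC-CP has coverage at least $1-\alpha$ conditional on it. They bound the mean coverage error by $n^{-2/3}\operatorname{polylog}(n)$ under two further conditions: the scores have no ties, and the fit has at most $n^{1/3}\operatorname{polylog}(n)$ pieces.

The min-max formula for isotonic regression shows that $y\mapsto p_y$ is strictly increasing. Hence, for \emph{iid} data with an atomless conditional outcome distribution, $p_{Y_{n+1}}$ differs from any observable prediction with probability one. For $\mathcal Y=[0,1]$, SC-CP reports
\begin{equation}\label{eq:old}
\widetilde V=\frac{p_0+p_1}{2}+(p_1-p_0)\Big(\bar y-\frac{p_0+p_1}{2}\Big),\qquad \bar y=\frac1n\sum_{i=1}^nY_i .
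\end{equation}
No informative prediction set is valid conditional on this number.

\begin{proposition}\label{prop:obstruction}
Let $\mathcal Y=[0,1]$. Suppose a possibly randomized prediction set $C$ satisfies $\PP(Y_{n+1}\in C\mid\widetilde V)\ge1-\alpha$ almost surely under every exchangeable law. Then the expected Lebesgue measure of $C$ is at least $1-\alpha$ whenever the data are iid and $Y$ has a density given $X$.
\end{proposition}

The reason is that $\widetilde V$, together with the unordered data, reveals which point was the test point. The point prediction therefore has to be changed.

\subsection{An observable calibration objective}
\textbf{Our objective} is to construct an observable prediction $V$, a prediction set $\widehat C$ and a multi-prediction $\{V^{(y)}:y\in\mathcal Y\}$ such that the oracle prediction $V^*:=V^{(Y_{n+1})}$ satisfies the following.
\begin{framed}
\begin{enumerate}[label=(\roman*),nosep]
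\item \textbf{Jointly conditional validity:} $\PP(Y_{n+1}\in\widehat C\mid V,V^*)=1-\alpha$.
\item \textbf{Perfect calibration:} $\E[Y_{n+1}\mid V,V^*]=V^*$.
\item \textbf{Observability:} $\PP(V\ne V^*)$ is as small as possible.
\end{enumerate}
\end{framed}
By the tower property, (i) and (ii) imply both desiderata of \citet{vdl2024} with zero coverage error. They also imply $\PP(Y_{n+1}\in\widehat C\mid V)=1-\alpha$. To exclude trivial solutions, we ask that $V$ be about as accurate as the best monotone transformation of $f$, and that $\widehat C$ be about as small as an ordinary residual-quantile interval around $V$.

\section{Observable Self-Calibrating Conformal Prediction}

Our procedure, OSC-CP, computes $V$ by a stable binning method and then applies CP among the points that would have received the same prediction.

\subsection{Preliminaries on ranks and randomization}
Give each of the $N$ points two marks $\xi,\zeta$, and draw further variables $U,W_1,W_2,W_3$, all uniform on $(0,1)$. Draw a threshold $T>0$ with $\PP(T<t)=t/(1+t)$. These variables are independent of one another and of the data. They are drawn once and reused in every step.

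Sort the points lexicographically by the key $(f(X),\xi)$, and identify each point with its rank. Let $\by=(y_1,\dots,y_N)$ be the outcomes in this order and let $I$ be the rank of the test point, so that only $y_I$ is unknown. Write $\by^{(i)}$ for $\by$ with its $i$th entry replaced by zero.

\subsection{Stable calibration}
\textbf{Bins.} Let $M=2^L$ be the power of two with $M^3\le N<8M^3$. For $j=0,\dots,L$, put
\[
\ell_j=2^{-j}N/M,\qquad w_j=\lceil2^{-j/4}N/M\rceil .
\]
The \emph{nodes} of depth $j$ are the sets $\{i\in[N]:(l-1)\ell_j<i\le l\ell_j\}$ for $l\in[2^jM]$. We denote their collection by $\mathcal A_j$. Each node of depth $j<L$ is the union of two children.

For $u\in\mathbb R^N$, clip the entries to $[0,1]$ and let $\theta=\theta(u)$ be the nondecreasing least-squares fit to the clipped vector. Set $\theta_i=0$ for $i\le0$ and $\theta_i=1$ for $i>N$. For a node $A=\{i_-,\dots,i_+\}$ of depth $j<L$, define
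\begin{equation}\label{eq:q}
q_A(u)=2^{-7j/8}M\Big\{\frac1{w_j}\sum_{l=1}^{w_j}\big(\theta_{i_++l}-\theta_{i_--l}\big)+\frac{w_j}{N}\Big\},
\end{equation}
and set $q_A(u)=0$ at depth $L$. Starting from $\mathcal A_0$, replace a node by its children whenever $T<q_A(u)$. The resulting partition is $\Pi(u)$, and its members are the \emph{bins}. The expression in braces bounds the rise of the isotonic fit across $A$, and one outcome changes it only by a small relative amount.

\textbf{Bin values.} For a node of size $m$ and a set $D$ of $m-1$ or $m$ of its points, we define a rounded mean $\Psi_m(D)$. If $m<100$, it is the mean outcome in $D$, or zero if $D$ is empty. Otherwise, let $k=\lfloor\sqrt m\rfloor$ and order $D$ by outcome, breaking ties with $\xi$. The \emph{lower anchor} is the point with the smallest $\zeta$ among positions $k+1,\dots,2k$ from the bottom. The \emph{upper anchor} is defined in the same way from the top. Let $a\le b$ be their outcomes, let $D^\circ$ be $D$ without its anchors, and put
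\begin{equation}\label{eq:psi}
v_-(D)=\frac{\sum_{i\in D^\circ}\min\{b,\max(a,y_i)\}-kb}{|D^\circ|-k},\qquad h=\frac{k(b-a)}{m}.
\end{equation}
Then $\Psi_m(D)$ is $v_-(D)$ rounded up to the grid $a+h(\mathbb Z+U)$. If $a=b$, we set $\Psi_m(D)=a$. The anchors adapt the grid to the spread of the outcomes. As a result, $\Psi_m(D)$ is an exact weighted mean of $D$ after removing weight $O(\sqrt m)$, whatever the outcomes are.

\begin{framed}
\noindent\textbf{Algorithm 1: Stable calibration at rank $i$}
\begin{enumerate}[nosep]
\item Let $B_i$ be the bin of $\Pi(\by^{(i)})$ that contains $i$.
\item Let $V_i=\Psi_{|B_i|}(B_i\setminus\{i\})$.
\end{enumerate}
\end{framed}
Algorithm 1 does not use $y_i$. Thus $(B,V):=(B_I,V_I)$ is observable, and $V$ is our reported prediction.

\subsection{Conformalizing stable calibration}
Given $(B,V)$, the test point is exchangeable with the points whose leave-one-out output is also $(B,V)$. Their mean outcome is usually not $V$, so we trim some weight to make it so. Trimmed points are never covered. To make coverage exact for them as well, we pool them with a small random share of \emph{spare} points, which are always covered.

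\begin{framed}
\noindent\textbf{Algorithm 2: OSC-CP.} For each $y\in\mathcal Y$, substitute $y$ for $y_I$ and do the following.
\begin{enumerate}
\item Let $R=\{i:(B_i,V_i)=(B,V)\}$ and $r=|R|$.
\item Choose $\omega\in[0,1]^R$ to maximize $\sum_i\omega_i$ subject to $\sum_i\omega_i(y_i-V)=0$, taking the maximizer of least Euclidean norm. If $\sum_i\omega_i<(1-\alpha)r$, \emph{reset} every $\omega_i$ to $1$.
\item Put $s=\sum_i\omega_i$ and $\lambda=(1-\alpha)(r-s)/(\alpha s)\in[0,1]$. The test point is \emph{trimmed} if $W_1>\omega_I$, \emph{spare} if $W_1\le\omega_I$ and $W_2<\lambda$, and \emph{kept} otherwise.
\item Let $V^{(y)}$ be the weighted mean of $(y_i)_{i\in R}$, with weights $\omega_i$ if the test point is kept and weights $1-(1-\lambda)\omega_i$ if it is not.
\item Put $S_i=|y_i-V|$ and $\chi_i=1\{S_i>S_I\}+W_3\,1\{S_i=S_I\}$. Include $y$ in $\widehat C$ if the test point is spare, or if it is kept and $\sum_{i\in R}\omega_i\chi_i>\alpha s$.
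\end{enumerate}
\end{framed}
If there is no reset and the test point is kept, then $V^{(y)}=V$. As a benchmark for size, we use
\begin{equation}\label{eq:plain}
C_\beta=\Big\{y\in\mathbb R:\sum_{i\in B}\chi_i>\beta|B|\Big\}.
\end{equation}
This is the usual smoothed conformal interval at level $\beta$, centered at $V$ and computed from the absolute residuals in the bin as if $B$ and $V$ were fixed.

\subsection{Computational considerations}
Computing $V$ and $C_\beta$ takes $O(n\log n)$ time. Since $R\subset B$, each candidate $y$ requires at most $|B|\lesssim n^{2/3}$ runs of Algorithm 1. The weights $\omega$ are found by removing weight from one tail until the mean equals $V$, with tied outcomes treated equally. Our results concern the exact set $\widehat C$ and do not account for discretization of $\mathcal Y$.

\section{Theoretical guarantees}

We first establish desiderata (i)--(iii). We then treat efficiency, conditioning on the calibration data, and optimality. Probabilities include the auxiliary randomness, and all proofs are in Appendix \ref{app:proofs}.

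\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,series=cond]
\item \emph{Exchangeability:} the $n+1$ data points are exchangeable.\label{c:exch}
\item \emph{Finite mean:} $\E|Y_{n+1}|<\infty$.\label{c:mean}
\end{enumerate}

\begin{theorem}[Observable self-calibration]\label{thm:main}
Under \ref{c:exch}, for every $n\ge1$,
\[
\PP\big(Y_{n+1}\in\widehat C\mid V,V^*\big)=1-\alpha\quad\text{almost surely},\qquad\text{and}\qquad
\PP(V\ne V^*)\le\frac{K}{\alpha\,n^{1/3}} .
\]
If \ref{c:mean} also holds, then $\E[Y_{n+1}\mid V,V^*]=V^*$ almost surely.
\end{theorem}

Compared with Theorem 4.2 of \citet{vdl2024}, the conditioning now includes the reported prediction, and the oracle prediction equals the reported one with probability tending to one. The coverage error is zero, with no condition on ties or on the number of pieces. The constant $K$ is the same for all outcome distributions, including discrete, noiseless and heavy-tailed ones.

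The next theorem shows that these guarantees come with large bins, small prediction sets and accurate predictions.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,resume=cond]
\item \emph{Bounded outcomes:} $\mathcal Y\subset[0,1]$.\label{c:bdd}
\end{enumerate}

\begin{theorem}[Efficiency]\label{thm:eff}
Under \ref{c:exch}, we have $\E[1/|B|]\le Kn^{-2/3}$ and, with probability at least $1-K\alpha^{-1}n^{-1/3}$,
\[
\widehat C\subset C_\beta\qquad\text{for }\ \beta=\alpha\big(1-3|B|^{-1/2}\big).
\]
If \ref{c:bdd} also holds, then
\[
\E(Y_{n+1}-V)^2\le\inf_{g\ \mathrm{nondecreasing}}\E\{Y_{n+1}-g(f(X_{n+1}))\}^2+Kn^{-2/3}.
\]
\end{theorem}

The level $\beta$ differs from $\alpha$ by a relative amount that is $O(n^{-1/3})$ on average. The risk bound does not assume a monotone regression function. If the data are \emph{iid} and $\mu(t)=\E[Y\mid f(X)=t]$ is nondecreasing, it gives $\E\{V-\mu(f(X_{n+1}))\}^2\lesssim n^{-2/3}$. This is the rate in Theorem 4.3 of \citet{vdl2024}.

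Theorem \ref{thm:main} averages over the calibration data. Under independence, its conclusion for $V$ also holds approximately with these data fixed.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,resume=cond]
\item \emph{Independence:} the $n+1$ data points are \emph{iid}.\label{c:iid}
\end{enumerate}

\begin{theorem}[Coverage given the calibration data]\label{thm:train}
Under \ref{c:iid},
\[
\E\big|\PP(Y_{n+1}\in\widehat C\mid\mathcal C_n,V)-(1-\alpha)\big|\le K\alpha^{-1}n^{-1/3}.
\]
\end{theorem}

Finally, for fixed $\alpha$, the rate in Theorem \ref{thm:main} cannot be improved without giving up the accuracy in Theorem \ref{thm:eff}. Let $f(x)=x$ on $[0,1]$. Let $\mathcal P$ be the set of laws with binary $Y$ and nondecreasing $\mu(x)=\E[Y\mid X=x]$.

\begin{theorem}[Optimality]\label{thm:lower}
Assume \ref{c:iid}, and let $\kappa\ge1$ and $n\ge(512\kappa)^6$. Let $V$ be any observable prediction with $\E\{V-\mu(X_{n+1})\}^2\le\kappa n^{-2/3}$ for all $P\in\mathcal P$. Then there is a $P\in\mathcal P$ under which every random variable $V^*$ with $\E[Y_{n+1}\mid V^*]=V^*$ satisfies
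\[
\PP(V\ne V^*)\ge2^{-16}\kappa^{-1}n^{-1/3}.
\]
\end{theorem}

Here $V^*$ may depend on $Y_{n+1}$, on $P$ and on further randomness.

\textbf{Limitations.} Our guarantees concern a new, randomized procedure. Proposition \ref{prop:obstruction} shows that they cannot hold for the reported prediction of SC-CP. The prediction $V$ need not be monotone in $f$, and $V^*$ can be far from $V$ when the two differ. The set $\widehat C$ need not be an interval. Its convex hull has conditional coverage at least $1-\alpha$ and satisfies the inclusion in Theorem \ref{thm:eff}. We have not optimized constants or run experiments. The two identities in Theorem \ref{thm:main} are exact for every $n$, but the rate bounds are informative only for large $n$.

\subsection{Related work}

The closest work is \citet{vdl2024}, to whom the self-calibration objective is due. \citet{vdl2025} extend Venn-Abers calibration to general losses, and \citet{allen2025} derive conformal calibration guarantees from in-sample calibration. In both, the perfectly calibrated prediction is an unknown member of a reported set. \citet{rossellini2026} bound the number of pieces of isotonic regression for binary outcomes and deduce approximate calibration.

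\citet{petej2026} use Winsorization to handle unbounded outcomes, and obtain calibration for a Winsorized test outcome. \citet{gavrilopoulos2026} construct intervals that contain a perfectly calibrated prediction with a prescribed probability, and show under structural assumptions that their width vanishes asymptotically. Since our $V$ does not depend on $\alpha$, Theorem \ref{thm:main} with $\alpha=1/2$ shows that the single point $\{V\}$ is such an interval, with marginal confidence $1-O(n^{-1/3})$. Our calibration statement concerns the original outcome.

Coverage conditional on an observable prediction alone can be obtained by splitting the data and applying Mondrian CP \citep{vovk2005}. Without splitting, it can be obtained from the reference sets of \citet{jin2024}, and our set $R$ is an instance of their construction. Neither approach provides (ii) together with (iii), and a reference set can be trivial, as in Proposition \ref{prop:obstruction}. Exact coverage by smoothing is standard \citep{vovk2005}, as is the use of weighted ranks \citep{tibshirani2019}. \citet{hore2025} use randomization to obtain local coverage guarantees.

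Our calibrator draws on several known devices. These are rounding to a randomly shifted grid \citep{impagliazzo2022}, selection by a smallest random mark \citep{broder1997}, adaptive dyadic approximation \citep{birman1967}, and noisy splitting thresholds \citep{zhang2016}. \citet{papamichalis2026} study replicability in CP with a different aim, namely that two calibration sets yield the same classifier.

\section{Extensions}

The proof of Theorem \ref{thm:main} does not use the form of the score. It holds when $S_i$ is any fixed function of the context and outcome of point $i$ and of $V$, such as a normalized residual. Two questions remain open: whether the factor $1/\alpha$ is necessary, and how small $\PP(V\ne V^*)$ can be when an excess risk of larger order than $n^{-2/3}$ is allowed.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $\by$ is the vector of true sorted outcomes. Under \ref{c:exch}, the marked points are exchangeable and their keys are almost surely distinct. Hence $I$ is uniform on $[N]$ and independent of the sorted list of marked points. We repeatedly use that $\ell_j\ge1$, that $\ell_j/2\le|A|\le2\ell_j$ for $A\in\mathcal A_j$, and that $M/N\le n^{-2/3}$.

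Let $\pi_A(u)$ be the probability over $T$ that $A\in\Pi(u)$, and let $\osc_A=\theta_{i_+}-\theta_{i_-}$. Call $u,u'\in\mathbb R^N$ \emph{neighbors} if, after clipping to $[0,1]$, their corresponding partial sums differ by at most $2$. Vectors that differ in at most two entries are neighbors.

\begin{lemma}[Stability of the bins]\label{lem:bins}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For all $u$ and $j$, $\sum_{A\in\mathcal A_j}\pi_A(u)\lesssim2^{-j/8}M$. For $A\in\mathcal A_j$ with $j<L$, $q_A(u)\ge2^{-7j/8}M\osc_A$.
\item If $u,u'$ are neighbors, then $|\pi_A(u')-\pi_A(u)|\lesssim|A|^{-1/2}\pi_A(u)$.
\item Under \ref{c:exch}, $\E[1/|B|]\lesssim n^{-2/3}$. Moreover, there is an event $E_1$ with $\PP(E_1^c)\lesssim n^{-1/3}$ on which $B\in\Pi(u)$ for every neighbor $u$ of $\by$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be a child of $A'$. Since $A\subset A'$, $w_j$ is nonincreasing and $\theta$ is nondecreasing, the expression in braces in \eqref{eq:q} is no larger for $A$ than for $A'$. Thus $q_A\le2^{-7/8}q_{A'}$, which also holds trivially at depth $L$. It follows that a node $A$ is reached and split exactly when $T<q_A$, and
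\begin{equation}\label{eq:pi}
\pi_A=\frac1{1+q_A}\ \text{ at depth }0,\qquad
\pi_A=\frac{q_{A'}-q_A}{(1+q_{A'})(1+q_A)}\ \text{ otherwise.}
\end{equation}
Each difference $\theta_{i_++l}-\theta_{i_--l}$ is at least $\osc_A$, which gives the lower bound on $q_A$. For fixed $l\le w_j$, each increment of $\theta$ enters this difference for at most $2+4w_j/\ell_j$ nodes of depth $j$. The increments sum to one, there are $N/\ell_j$ nodes, and $1\le w_j/\ell_j\le2\cdot2^{3j/4}$. Therefore
\begin{equation}\label{eq:sumq}
\sum_{A\in\mathcal A_j}q_A\lesssim2^{-7j/8}M\,\frac{w_j}{\ell_j}\lesssim2^{-j/8}M .
\end{equation}
The bound on $\sum_A\pi_A$ follows from $\pi_A\le q_{A'}$ for $j\ge1$, and from $|\mathcal A_0|=M$ for $j=0$.

(b) The partial sums of an isotonic fit form the greatest convex minorant of the partial sums of the data \citep[Chapter 1]{barlow1972}. Taking this minorant preserves order and commutes with adding a constant, so it does not increase uniform distances. Hence the sums of $\theta(u)$ and $\theta(u')$ over any window differ by at most $4$. The expression in braces in \eqref{eq:q} therefore changes by at most $8/w_j$, and it is always at least $w_j/N$. Since $M^3\le N$, we have $N/w_j^2\le2^{j/2}M^2/N\le\ell_j^{-1/2}$. Thus, for $A\in\mathcal A_j$ with $j<L$,
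\begin{equation}\label{eq:logq}
|\log q_A(u')-\log q_A(u)|\le8\ell_j^{-1/2}\le8 .
\end{equation}
For $A\in\mathcal A_j$, each factor $1/(1+q)$ in \eqref{eq:pi} then has relative change $O(\ell_j^{-1/2})$. The same holds for $q_{A'}-q_A$, because $q_A\le2^{-7/8}q_{A'}$ implies $q_{A'}+q_A\lesssim q_{A'}-q_A$. This proves (b).

(c) By (a) and (b),
\[
\E\big[1/|B|\,\big|\,\by\big]=\frac1N\sum_A\sum_{i\in A}\frac{\pi_A(\by^{(i)})}{|A|}\lesssim\frac1N\sum_A\pi_A(\by)\lesssim\frac MN .
\]
Let $E_1$ be the event that $|\log T-\log q_A(\by)|>8\ell_j^{-1/2}$ for every $j<L$ and the node $A\in\mathcal A_j$ containing $I$. On $E_1$, by \eqref{eq:logq}, all neighbors of $\by$ give the same decisions at the nodes containing $I$. They therefore give the same bin containing $I$. This bin is $B$, since $\by^{(I)}$ is a neighbor of $\by$. The density of $\log T$ at $\log t$ is $t/(1+t)^2\le t$. Hence, by \eqref{eq:sumq},
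\[
\PP(E_1^c\mid\by)\lesssim\sum_{j<L}\sum_{A\in\mathcal A_j}\frac{|A|}{N}\,\ell_j^{-1/2}q_A(\by)\lesssim\frac MN\sum_j\ell_j^{1/2}\lesssim\sqrt{M/N}.\qedhere
\]
\end{proof}

\begin{lemma}[Stability of the bin values]\label{lem:values}
Fix the outcomes, the marks $\xi$, a node $A$ of size $m$, and $i\in A$. Let $D$ be $A$ or $A\setminus\{i\}$, and let $\bar y_A$ be the mean outcome in $A$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge100$, there are weights in $[0,1]$ on $D^\circ$, with total at least $m-3\sqrt m$, whose weighted mean outcome is $\Psi_m(D)$.
\item If the outcomes lie in $[0,1]$, then $\Psi_m(D)\in[0,1]$ and $|\Psi_m(D)-\bar y_A|\lesssim m^{-1/2}$.
\item If $m\ge100$, the following holds with probability at least $1-Km^{-1/2}$ over $U$ and the marks $\zeta$. For every value substituted for $y_i$, and every $i'\in A$ other than the two anchors of $A\setminus\{i\}$,
\[
\Psi_m(A\setminus\{i'\})=\Psi_m(A)=\Psi_m(A\setminus\{i\}).
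\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d=|D^\circ|\ge m-3$, and clip the outcomes in $D^\circ$ to $[a,b]$. The lowest $k$ clipped values equal $a$ and the highest $k$ equal $b$. So $v_-$ is the mean of the lowest $d-k$ clipped values, and $v_+:=v_-+k(b-a)/(d-k)$ is the mean of the highest $d-k$. Since $h\le v_+-v_-$, we have $\Psi_m(D)\in[v_-,v_+]$.

None of the lowest $d-2k$ outcomes in $D^\circ$ exceeds $b$. Their mean is thus at most the mean of their clipped values, which is at most $v_-$. Likewise, the mean of the highest $d-2k$ outcomes is at least $v_+$. A convex combination of the indicators of these two sets therefore has weighted mean $\Psi_m(D)$. Its total weight is $d-2k\ge m-3\sqrt m$.

(b) This is immediate for $m<100$. Otherwise, extend the weights $\omega$ from (a) by zero to $A$, and use $m\{\bar y_A-\Psi_m(D)\}=\sum_{l\in A}(1-\omega_l)\{y_l-\Psi_m(D)\}$.

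(c) Consider the $k+3$ points consisting of $i$ and the points in positions $k,\dots,2k+1$ from the bottom of $A\setminus\{i\}$. With probability $1-5/(k+3)$, the smallest $\zeta$ among them belongs to a point in one of the positions $k+2,\dots,2k-1$. Inserting $i$ with any outcome, and then deleting at most one point, moves each remaining original point by at most one position. The new anchor window is therefore a subset of these $k+3$ points, and it contains the old lower anchor unless that point was deleted. The same argument applies from the top. Thus, with probability at least $1-10/k$, all the sets in (c) have the same anchors, for every value of $y_i$.

On this event there is nothing more to prove if $a=b$. Otherwise, by \eqref{eq:psi}, $v_-(A)$ is a convex combination of $v_-(A\setminus\{i'\})$ and the clipped value of $y_{i'}$, with weight $1/(m-2-k)\le2/m$ on the latter. Both lie in $[a,b]$, so $|v_-(A)-v_-(A\setminus\{i'\})|\le2h/k$. This includes the case $i'=i$. All the values of $v_-$ in question are therefore within $4h/k$ of $v_-(A\setminus\{i\})$, which does not depend on $y_i$ or $U$. Given the marks, the grid meets this interval with probability at most $8/k$. When it does not, all the values round to the same point.
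\end{proof}

\begin{lemma}\label{lem:good}
Assume \ref{c:exch}, and put $\eta=3|B|^{-1/2}$. There is an event $E\subset E_1$ with $\PP(E^c)\lesssim\alpha^{-1}n^{-1/3}$ on which the following holds for every candidate $y$ in Algorithm 2: there is no reset, $s\ge(1-\eta)|B|$, and the test point is not spare.
\end{lemma}

\begin{proof}
Let $E$ be the intersection of $E_1$, $\{|B|\ge100\}$, $\{W_2>\eta/\alpha\}$, and the event of Lemma \ref{lem:values}(c) for $(A,i)=(B,I)$. The pair $(B,I)$ is determined by the data, the marks $\xi$ and $T$. These are independent of the marks $\zeta$, $U$ and $W_2$. Hence, by Lemma \ref{lem:bins}(c) and Jensen's inequality,
\[
\PP(E^c)\lesssim\PP(E_1^c)+\alpha^{-1}\E\big[|B|^{-1/2}\big]\lesssim\alpha^{-1}n^{-1/3}.
\]

Now work on $E$ and fix $y$. Each vector passed to $\Pi$ in Algorithm 2 differs from $\by$ in at most two entries, so $B_i=B$ for all $i\in B$. By Lemma \ref{lem:values}(c), $R$ contains all of $B$ except possibly the two anchors of $B\setminus\{I\}$. Also $R\subset B$, because $i\in B_i$. The weights from Lemma \ref{lem:values}(a) for $D=B\setminus\{I\}$ are thus feasible in step 2, and their total is at least $(1-\eta)|B|\ge(1-\eta)r$. Since $\eta<\alpha W_2<\alpha$, there is no reset. Finally,
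\[
\lambda\le\frac{(1-\alpha)\eta}{\alpha(1-\eta)}\le\frac\eta\alpha<W_2 ,
\]
so the test point is not spare.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run Algorithm 2 with $y=Y_{n+1}$. Let $\mathcal G$ be generated by $T$, $U$ and the sorted list of marked points. All the pairs $(B_i,V_i)$ are $\mathcal G$-measurable, and $I$ is uniform on $[N]$ given $\mathcal G$. Put $\mathcal H=\sigma(\mathcal G,B,V)$. Then $R$, $\omega$, $\lambda$ and the vector of scores are $\mathcal H$-measurable. Given $\mathcal H$, the rank $I$ is uniform on $R$, and $W_1,W_2,W_3$ are independent uniforms that are independent of $I$.

\textbf{Coverage and calibration.} Given $\mathcal H$, for $i\in R$, the probabilities that $I=i$ and the test point is kept, spare or trimmed are respectively
\[
\frac{(1-\lambda)\omega_i}{r},\qquad\frac{\lambda\omega_i}{r},\qquad\frac{1-\omega_i}{r}.
\]

Condition further on the test point being kept. Then $I=i$ with probability $\omega_i/s$, so the conditional mean of $Y_{n+1}=y_I$ is $V^*$. Given also $S_I=t$, the variable $s^{-1}\sum_i\omega_i\chi_i$ is uniform on an interval whose length is the conditional probability of $\{S_I=t\}$. These intervals tile $[0,1]$. The variable is therefore uniform on $[0,1]$, and the conditional coverage is $1-\alpha$.

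Condition instead on the test point not being kept, which has positive probability only if $s<r$. Then $I=i$ with probability proportional to $1-(1-\lambda)\omega_i$, so the conditional mean of $Y_{n+1}$ is again $V^*$. Coverage occurs exactly when the test point is spare. By the definition of $\lambda$, this has conditional probability $\lambda s/(\lambda s+r-s)=1-\alpha$.

The pair $(V,V^*)$ is determined by $\mathcal H$ and by whether the test point is kept. Both identities follow from the tower property, with \ref{c:mean} providing integrability for the calibration identity.

\textbf{Observability.} On the event $E$ of Lemma \ref{lem:good}, $V^*\ne V$ only if the test point is trimmed. Moreover, $E$ is contained in the $\mathcal H$-measurable event $F=\{s\ge(1-\eta)r\}$. Hence
\[
\PP(V\ne V^*)\le\PP(E^c)+\E\Big[1_F\,\frac{r-s}{r}\Big]\le\PP(E^c)+\E\eta\lesssim\alpha^{-1}n^{-1/3}.\qedhere
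\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
The bound on $\E[1/|B|]$ is in Lemma \ref{lem:bins}(c). On $E$, any $y\in\widehat C$ satisfies
\[
\sum_{i\in B}\chi_i\ge\sum_{i\in R}\omega_i\chi_i>\alpha s\ge\alpha(1-\eta)|B|,
\]
which proves the inclusion.

For the risk bound, condition on the sorted data and their marks $\xi$. Write $\theta=\theta(\by)\in[0,1]^N$, $q_A=q_A(\by)$ and $\pi_A=\pi_A(\by)$. We will show that
\begin{equation}\label{eq:loo}
\E\sum_{i=1}^N(y_i-V_i)^2-\|\by-\theta\|^2\lesssim M .
\end{equation}
For any nondecreasing $g$, we have $\|\by-\theta\|^2\le\sum_{i=1}^N\{Y_i-g(f(X_i))\}^2$. Dividing \eqref{eq:loo} by $N$ and using exchangeability then proves the theorem.

\textbf{Reduction to an in-sample quantity.} For $i\in A$, put
\[
x_{i,A}=\E\{y_i-\Psi_{|A|}(A\setminus\{i\})\}^2-(y_i-\theta_i)^2 .
\]
Since $T$ is independent of $U$ and the marks $\zeta$, the left side of \eqref{eq:loo} equals $\sum_A\sum_{i\in A}\pi_A(\by^{(i)})x_{i,A}$.

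By Lemma \ref{lem:values}(b,c), the values $\Psi_{|A|}(A\setminus\{i\})$ and $\Psi_{|A|}(A)$ differ with probability $O(|A|^{-1/2})$, and by at most $O(|A|^{-1/2})$. This is trivial if $|A|<100$. Also, by Lemma \ref{lem:values}(b),
\[
\sum_{i\in A}\{y_i-\Psi_{|A|}(A)\}^2-\sum_{i\in A}(y_i-\bar y_A)^2=|A|\{\Psi_{|A|}(A)-\bar y_A\}^2\le K .
\]
Together these give
\begin{equation}\label{eq:x1}
\sum_{i\in A}x_{i,A}\le\sum_{i\in A}\{(y_i-\bar y_A)^2-(y_i-\theta_i)^2\}+K .
\end{equation}
Next, $|x_{i,A}|\le2|\bar y_A-\theta_i|+K|A|^{-1/2}$. Lemma \ref{lem:bins}(b) and Young's inequality give
\begin{equation}\label{eq:x2}
|\pi_A(\by^{(i)})-\pi_A|\,|x_{i,A}|\le\pi_A\Big\{\frac12(\bar y_A-\theta_i)^2+\frac K{|A|}\Big\}.
\end{equation}
Let $H$ be the orthogonal projection onto the vectors that are constant on each bin of $\Pi(\by)$. By \eqref{eq:x1}, \eqref{eq:x2} and $\sum_A\pi_A\lesssim M$, the left side of \eqref{eq:loo} is at most $\E Q+KM$, where
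\[
Q=\|\by-H\by\|^2-\|\by-\theta\|^2+\tfrac12\|H\by-\theta\|^2 .
\]

\textbf{Bounding $\E Q$.} For a node $A$ of depth less than $L$, let $\psi_A$ be a unit vector that is supported on $A$, is constant on each child, and sums to zero. Then $\mathbb R^N$ is the orthogonal sum of the space of vectors constant on each node of depth $0$, the lines spanned by the $\psi_A$, and the space of vectors summing to zero on each node of depth $L$. The projection $H$ is the identity on the first space and zero on the last. It retains $\psi_A$ if $T<q_A$ and annihilates it otherwise. We bound the contribution of each summand to $Q$.

The first space contributes a nonpositive amount. For $\psi_A$, put $t=\langle\theta,\psi_A\rangle$ and $z=\langle\by-\theta,\psi_A\rangle$. The contribution is $-z^2/2$ if $\psi_A$ is retained, and $2tz+3t^2/2$ otherwise. Its expectation is
\[
\frac{-q_Az^2/2+2tz+3t^2/2}{1+q_A}\le\frac{2t^2/q_A+3t^2/2}{1+q_A}\le\frac{2t^2}{q_A}.
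\]
We have $t^2\le|A|\osc_A^2$. For $A\in\mathcal A_j$, Lemma \ref{lem:bins}(a) therefore gives $t^2/q_A\lesssim2^{-j/8}(N/M^2)\osc_A$. Since $\sum_{A\in\mathcal A_j}\osc_A\le1$ and $N/M^2<8M$, these contributions total $O(M)$.

Finally, let $\theta^\perp$ be the projection of $\theta$ onto the last space. That space contributes
\[
2\langle\theta^\perp,\by\rangle-\tfrac12\|\theta^\perp\|^2\le2\sum_{A\in\mathcal A_L}|A|\osc_A\le4\ell_L\le32M .
\]
Thus $\E Q\lesssim M$, which proves \eqref{eq:loo}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Let $\mathcal F$ be generated by $T$, $U$ and the marked calibration points. For a node $A=\{i_-,\dots,i_+\}$, let $D_A$ consist of the calibration points whose ranks \emph{among the calibration points} are $i_-,\dots,i_+-1$. Whenever $I\in A$, these are the points of $A\setminus\{I\}$. In particular, $V$ is determined by $\mathcal F$ and $B$. By Jensen's inequality, it suffices to prove the bound with conditioning on $(\mathcal F,B)$.

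Let $g(A)$ be the $\mathcal F$-measurable indicator that the coverage given $\mathcal F$ and $B=A$ exceeds $1-\alpha$. The mean coverage is $1-\alpha$ by Theorem \ref{thm:main}, so
\begin{equation}\label{eq:pos}
\E\big|\PP(Y_{n+1}\in\widehat C\mid\mathcal F,B)-(1-\alpha)\big|=2\,\E\big[g(B)\big(1\{Y_{n+1}\in\widehat C\}-(1-\alpha)\big)\big].
\end{equation}

\textbf{Passing to fixed bins.} Let $u^0$ list the sorted calibration outcomes followed by a zero. After clipping, its partial sums differ from those of $\by$ by at most one, so it is a neighbor of $\by$. The partition $\Pi(u^0)$ is $\mathcal F$-measurable. Let $B^0$ be its bin containing $I$. Let $C(A)$ be the interval \eqref{eq:plain} formed from $D_A$ and a candidate outcome, with center $\Psi_{|A|}(D_A)$ and level $\beta_A=\alpha(1-3|A|^{-1/2})$. On $E$, we have $B=B^0$ and $\widehat C\subset C(B^0)$. Hence \eqref{eq:pos} is at most
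\begin{equation}\label{eq:fixed}
4\,\PP(E^c)+2\,\E\sum_{A\in\Pi(u^0)}\nu_A\epsilon_A ,
\end{equation}
where $\nu_A=\PP(I\in A\mid\mathcal F)$ and $\epsilon_A=\{\PP(Y_{n+1}\in C(A)\mid\mathcal F,I\in A)-(1-\alpha)\}_+$.

\textbf{A single node.} Let $m=|A|\ge2$. Let $\Delta_A$ be the Kolmogorov distance between the empirical outcome distribution of $D_A$ and the law of $Y_{n+1}$ given $\mathcal F$ and $I\in A$. If the candidate outcome is drawn from the empirical distribution, the sum in \eqref{eq:plain} equals $W_3$ plus a variable that is uniform on $[0,m-1]$. So the empirical mass of $C(A)$, averaged over $W_3$, is at most $(1-\beta_A)m/(m-1)$. Since $C(A)$ is an interval for each value of $W_3$, we obtain $\epsilon_A\le2\Delta_A+Km^{-1/2}$.

If $G$ is the distribution function of $f(X)$, the map $(t,\xi)\mapsto G(t-)+\xi\{G(t)-G(t-)\}$ makes the keys uniform and almost surely preserves their order. The event $I\in A$ says that the test key lies between the calibration keys of ranks $i_--1$ and $i_+$, where ranks $0$ and $N$ stand for $0$ and $1$. Thus $\nu_A$ is a sum of $m$ of the $N$ uniform spacings, and $\E\nu_A^2=m(m+1)/\{N(N+1)\}$. Given these two keys, $D_A$ is distributed as an \emph{iid} sample of size $m-1$ from the conditional law of the test point given $I\in A$. The inequality of \citet{massart1990} bounds the conditional probability of $\{\Delta_A>t\}$ by $2e^{-2(m-1)t^2}$. It follows that $\E[\nu_A^2\epsilon_A^2]\lesssim m/N^2$. This bound also holds for $m=1$, since $\epsilon_A\le1$.

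\textbf{Summing over nodes.} By the Cauchy--Schwarz inequality at each depth and Lemma \ref{lem:bins}(a),
\[
\E\sum_{A\in\Pi(u^0)}\nu_A\epsilon_A\le\sum_{j=0}^L\Big(\sum_{A\in\mathcal A_j}\E\,\pi_A(u^0)\Big)^{1/2}\Big(\sum_{A\in\mathcal A_j}\E[\nu_A^2\epsilon_A^2]\Big)^{1/2}\lesssim\sum_{j\ge0}\Big(\frac{2^{-j/8}M}{N}\Big)^{1/2}\lesssim n^{-1/3}.
\]
Substituting this and Lemma \ref{lem:good} into \eqref{eq:fixed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $J=\lfloor n^{1/3}/(512\kappa)^2\rfloor\ge1$ and $\delta=\frac18\sqrt{J/n}\le1/(8J)$. For $\sigma\in\{-1,1\}^J$, let $P_\sigma$ draw $X$ uniformly from $\{1/J,\dots,1\}$, and draw $Y$ given $X=j/J$ from the Bernoulli law with mean
\[
\mu_j=\frac14+\frac{j-1/2}{2J}+\sigma_j\delta .
\]
These means lie in $[1/4,3/4]$ and increase in steps of at least $1/(4J)$, so $P_\sigma\in\mathcal P$. Write $e=|V-\mu(X_{n+1})|$.

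\textbf{Estimation error.} We use Assouad's argument. If $\sigma$ and $\sigma'$ differ only in coordinate $j$, the Kullback--Leibler divergence between the two laws of $\mathcal C_n$ is at most $(n/J)(2\delta)^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $\mu_j$ differ by $2\delta$, so the two expectations of $e$ given $X_{n+1}=j/J$ sum to at least $\delta$. Averaging over $j$ and $\sigma$ yields a $\sigma$ with $\E e\ge\delta/2$. Fix this $\sigma$.

\textbf{From estimation error to disagreement.} For $v\in[0,1]$, let $\varphi(v)$ be the sign of $v-\mu_j$, where $\mu_j$ is the mean nearest to $v$, with ties resolved to the left. Set $\varphi=0$ outside $[0,1]$. Then $|(v-y)\varphi(v)|\le1$ for all $v\in\mathbb R$ and $y\in\{0,1\}$. Perfect calibration gives $\E[(V^*-Y_{n+1})\varphi(V^*)]=0$. Since $V$ is observable,
\[
2\,\PP(V\ne V^*)\ge\E[(V-Y_{n+1})\varphi(V)]=\E[\{V-\mu(X_{n+1})\}\varphi(V)].
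\]
The last integrand equals $e$ when $e<1/(8J)$, and is at least $-e$ otherwise. In both cases it is at least $e-16Je^2$. Therefore
\[
2\,\PP(V\ne V^*)\ge\frac1{16}\sqrt{J/n}-16J\kappa n^{-2/3}\ge\frac1{32}\sqrt{J/n},
\]
where we used $\sqrt J\le n^{1/6}/(512\kappa)$. The result follows from $J\ge n^{1/3}/\{2(512\kappa)^2\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obstruction}]
In this proof, the indices are not sorted. Fix contexts $x_1,\dots,x_N$. For outcomes $(y_1,\dots,y_N)\in[0,1]^N$, let $\widetilde V_i$ be the value of \eqref{eq:old} when point $i$ is the test point. An isotonic fitted value is an average over a block, so
\[
p_0=\frac{\sum_{l\in A_0\setminus\{i\}}y_l}{|A_0|},\qquad
p_1=\frac{1+\sum_{l\in A_1\setminus\{i\}}y_l}{|A_1|},\qquad
\bar y=\frac1n\sum_{l\ne i}y_l
\]
for some sets $A_0,A_1$ containing $i$. Thus $\widetilde V_i$ always equals one of finitely many polynomials in the outcomes. For $i=N$, none of them involves $y_N$. For $i<N$, the derivative of any of them with respect to $y_N$ is
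\[
p_0'\big(\tfrac12-\bar y+p_0\big)+p_1'\big(\tfrac12+\bar y-p_1\big)+\frac{p_1-p_0}{n},
\]
where $p_0',p_1'\ge0$ are the derivatives of $p_0,p_1$. At the point $(1/2,\dots,1/2)$ we have $0\le p_0<1/2<p_1\le1$, so this expression is positive. The difference between a polynomial for $i<N$ and a polynomial for $N$ is therefore not identically zero. Hence, for Lebesgue-almost every outcome vector, $\widetilde V_i\ne\widetilde V_N$ for all $i<N$.

Fix such a vector, and consider the exchangeable law that lists the $N$ points in uniformly random order. Under this law, $\widetilde V=\widetilde V_N$ exactly when point $N$ is the test point. Conditional validity then says that the set computed at $x_N$, from the other $n$ points in random order, contains $y_N$ with probability at least $1-\alpha$.

Now integrate over $y_N$ with respect to Lebesgue measure on $[0,1]$, and over the other $n$ points and $x_N$ with respect to the given \emph{iid} law. The exceptional outcome vectors have measure zero because $Y$ has a density given $X$. Randomly reordering an \emph{iid} sample does not change its law. Fubini's theorem therefore shows that the expected Lebesgue measure of $C$ is at least $1-\alpha$.
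\end{proof}

\end{document}
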